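# Worst-Case Convergence Time of Crash Consensus in Directed Networks: Exponential for Local Averaging, Near-Linear with Identifiers

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract**

We study how quickly $n$ synchronous agents on a directed network can agree when up to $f$ of them crash. Su and Vaidya wrote iterative crash consensus as a product of stochastic matrices, proved an exponential upper bound on its convergence time, and built crash-tolerant optimization algorithms on it. We ask how much a better choice of matrices can achieve.

We allow any convex weights that do not depend on the values being averaged. The weights may vary over time, be tuned to the network, and react to all crashes within $\ell$ hops. Let $m=\min\{f,(n-f)/\ell\}$. We construct networks on which consensus is solvable, but every such iteration needs $\Omega(2^{m/12})$ rounds to halve the disagreement. Conversely, $(n+1)^{m+O(1)}$ rounds suffice whenever consensus is solvable. The lower bound extends to projected gradient methods built on such weights. Outside this class, agents that have identifiers and know $n$ and $f$ reach exact consensus in $O(n\log(f+2))$ rounds on every network where it is solvable. This improves the previous worst-case bound of $O(fn)$ and is optimal up to the logarithm.

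## 1 Introduction

Many distributed optimization methods combine a gradient step with an averaging step. Su and Vaidya [1] analyzed such methods on directed networks with faulty agents. For crash faults, they showed that equal-weight averaging reduces a coefficient of ergodicity to at most $(1-\zeta^n)^{k-f}$ in $kn$ iterations. Here $\zeta=1/(d_{\max}+1)$ and $d_{\max}$ is the largest in-degree. The resulting time bound is exponential in $n$.

Equal weights are known to be exponentially slow on some networks [4], but this could be a defect of that choice of weights. Without crashes, copying along a spanning tree finishes in $n-1$ iterations. Moreover, as noted in [1], crashes change the network monotonically. One may therefore hope that well-designed weights are always fast.

**Contribution:** This report has two main results.

First, no value-independent local weights avoid exponential time (Theorem 1). For example, on a network with $n=5f+2$ and $f$ divisible by 3, all weights that react only to crashes of incoming neighbors need $2^{f/3-2}$ iterations to halve the disagreement. Theorem 2 gives a matching $2^{O(n)}$ upper bound. It also shows that polynomial time is possible if the network could tolerate $2f$ crashes.

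Second, monotonicity does help algorithms outside this class. With identifiers, precision $\epsilon$ is reached in $O(n\log(2+\min\{f,\log(1/\epsilon)\}))$ iterations (Theorem 3). Rooted networks that change arbitrarily require $\Theta(n\log(1/\epsilon))$ iterations [5, 6].

### 1.1 Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous iterations over a directed graph $G$. At most $f\le n-1$ agents crash. In the iteration in which it crashes, an agent delivers an arbitrary subset of its messages. Afterwards it sends nothing.

A *root* of a graph is a vertex with a directed path to every vertex. A graph is *$r$-rooted* if deleting at most $r$ vertices, but not all vertices, always leaves a graph with a root.

**Assumption 1.** $G$ is $f$-rooted.

This condition is necessary and sufficient for crash consensus [2], and it is the setting of [1, Section 3].

Agent $i$ has an input $x_i[0]\in[0,1]$ and an estimate $x_i[t]$, which must stay in the range of the inputs. The *$\epsilon$-time* of an algorithm on $G$ is the least $T$ such that, in every execution and for every $t\ge T$, the estimates of the surviving agents differ by at most $\epsilon$. Exact consensus is the case $\epsilon=0$.

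**Definition 1.** Let $1\le\ell\le n$. In an *$\ell$-local averaging algorithm with $M$ registers*, each agent keeps $M$ real registers, all initialized to its input. The first register is its estimate. In iteration $t$, agent $i$ sends its registers on all outgoing edges. It then replaces each register by a convex combination of its own registers and those received.

The weights may depend arbitrarily on $G$, $f$, $i$, $t$, and the crash history of all agents that have a path of at most $\ell$ edges to $i$ in $G$. They depend on nothing else.

Algorithms 3 and 4 of [1] have $\ell=M=1$. Throughout, $m=\min\{f,(n-f)/\ell\}$.

### 1.2 Related Work

Charron-Bost, Függer and Nowak [4], developing an example of Olshevsky and Tsitsiklis, proved an exponential lower bound for equal weights on a fixed network. That bound does not survive tuning the weights to the network. Olshevsky and Tsitsiklis [7] proved a quadratic lower bound for smooth memoryless algorithms that compute the average. Theorem 1 allows tuned weights, time-varying weights, and memory.

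Lower bounds for directed failover routing [8, 9, 10] force a packet to choose a branch before it can see which branch has failed. Our lanes use this idea. In routing, however, delivery is required only if a path happens to remain. Assumption 1 must hold for *every* set of $f$ crashes, and a chain of such branches is cut by two crashes. Our construction makes cutting the chain unaffordable without providing a way around it. For this we encode vertex-cover constraints by paths between two terminals, in the spirit of the hardness reductions of Bérczi et al. [11].

Tseng and Vaidya [2] solve binary consensus in $(2f+2)d$ iterations by alternating minima and maxima, where $d$ is a fault-tolerant diameter. Thus value-independence cannot be dropped from Theorem 1. Choudhury et al. [3] reduced the number of rounds and proved optimality within a restricted class of protocols. These bounds are of order $fd$, and $d$ can be at least $n-f-1$. We know of no earlier bound that is subquadratic in the worst case.

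Our algorithm borrows the crash-free-phase argument from [2] and the amortized midpoint rule from [5]. Its main ingredient is a bound on the radius of $r$-rooted graphs. The closest result we know concerns the radius of nonsplit graphs [12].

### 1.3 Preliminaries

For a vertex set $S$, let $\partial S$ be the set of vertices outside $S$ with an edge into $S$. Let $\mathrm{In}_j(v)$ be the set of vertices with a path of at most $j$ edges to $v$. A nonempty set $S$ with $\partial S=\emptyset$ contains every root. Hence a graph with two disjoint such sets has no root.

A *fork* for $u,v$ is a pair of paths from a common vertex, one to $u$ and one to $v$. A path may have no edges. In a graph with a root, every pair has a fork.

## 2 Local Averaging Algorithms

### 2.1 Lower Bound

**Theorem 1.** Suppose that
$$k=\min\left\{\left\lfloor \frac f3\right\rfloor,\ \left\lfloor\frac{n-f-2}{3\ell+9}\right\rfloor\right\}\ge 1 .$$
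There are an $f$-rooted network on $n$ agents, binary inputs, and agents $a,b$ with the following property. For every $\ell$-local averaging algorithm with $M$ registers and every $T$, some $f$ agents other than $a,b$ can crash at the start so that
$$x_a[t]-x_b[t]\ \ge\ 1-\frac{2MT}{2^k}\qquad\text{for all }t\le T. \tag{1}$$
In particular, the $\epsilon$-time is at least $(1-\epsilon)2^{k-1}/M$.

Note that $k\ge m/12-2$. We first build the network and then prove three lemmas.

#### Construction of the Network

There are two *cores* $A$ and $B$, each a complete directed graph on $3k+1$ agents. An edge from or to a core stands for edges from or to all its members. Each *stage* $s\in\{1,\dots,k\}$ consists of:

- three agents $p_s$, $p'_s$ and $o_s$;
- a directed path $Q_s$ on $\ell+1$ agents, whose first agent is $q_s$;
- two directed paths $L_{s,0}$ and $L_{s,1}$ on $\ell+1$ agents each, called *lanes*, whose first agents $g_{s,0}$ and $g_{s,1}$ are called *gates*.

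We add $f-3k$ *hubs*, each with an edge to every other agent of the network. This makes $f+2+(3\ell+9)k\le n$ agents, and we pad to $n$ with agents that have no outgoing edges. The remaining edges are as follows.

1. $A$ sends to every $p_s$, $p'_s$ and $o_s$, and to $g_{1,0}$ and $g_{1,1}$.
2. $B$ sends to every $o_s$, every agent of a lane or a path $Q_s$, and every padding agent.
3. Every $p_s$ and $p'_s$ sends to $A$. The last agent of every $Q_s$ sends to $B$.
4. The last agent of each lane of stage $s$ sends to both gates of stage $s+1$, or to $B$ if $s=k$.
5. Each stage has the five edges
$$g_{s,0}\to p_s\to q_s\leftarrow o_s\to p'_s\leftarrow g_{s,1}.$$

**Lemma 1.** The network is $f$-rooted.

*Proof.* Let $|F|\le f$. Any surviving hub is a root, so assume that $F$ contains all hubs. It then contains at most $3k$ other agents, and both cores have survivors. Every other survivor has an incoming edge from a core. It therefore suffices to find a surviving path from one core to the other, in either direction.

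In stage $s$, list six *units* in the order
$$g_{s,0},\quad p_s,\quad Q_s,\quad o_s,\quad p'_s,\quad g_{s,1}.$$
Call a unit *intact* if it avoids $F$. Any two consecutive units carry a path between the cores:
$$B\to g_{s,0}\to p_s\to A,\qquad A\to p_s\to Q_s\to B,\qquad A\to o_s\to Q_s\to B,$$
$$B\to o_s\to p'_s\to A,\qquad B\to g_{s,1}\to p'_s\to A.$$

So assume that no two consecutive units are intact. In every stage, $F$ then meets each of the three disjoint pairs $(g_{s,0},p_s)$, $(Q_s,o_s)$ and $(p'_s,g_{s,1})$. This uses all $3k$ crashes. Hence $F$ has exactly one agent in each pair, and it has no lane agents other than gates.

Suppose both gates of stage $s$ lie in $F$. Then $p_s$ and $p'_s$ are intact, and so is one of $Q_s$ and $o_s$. This gives two consecutive intact units, a contradiction. Thus every stage has a lane that avoids $F$, and these lanes form a path from $A$ to $B$. ∎

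#### The Crash Patterns

For $\theta\in\{0,1\}^k$, define $F_\theta$ by taking from stage $s$ the agents
$$\{p_s,\ o_s,\ g_{s,1}\}\ \text{ if }\theta_s=0,\qquad \{g_{s,0},\ q_s,\ p'_s\}\ \text{ if }\theta_s=1.$$
In *execution $\theta$*, the hubs and $F_\theta$ crash before sending anything. In the *reference execution*, only the hubs do so. The agents of $A$ and all $p_s,p'_s$ have input 1. All other agents have input 0.

In execution $\theta$, every edge in item 5 loses an endpoint. Call $L_{s,\theta_s}$ *open*. Call the other lane of stage $s$, whose gate has crashed, *blocked*.

**Lemma 2.** An agent $w$ in an open lane of a stage $s\ge2$ uses the same weights in execution $\theta$ as in the reference execution.

*Proof.* It suffices to show that every path from $F_\theta$ to $w$ has more than $\ell$ edges. Let $Z$ consist of $F_\theta$, the core $A$, both gates of stage 1, and the agents $p_j,p'_j,o_j,q_j$ of all stages. The lane of $w$ is disjoint from $Z$.

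The only edges leaving $Z$ are the first edges of the paths $Q_j$ and of the lanes whose gates lie in $Z$. A path that takes such an edge must follow all $\ell$ edges of that lane or path $Q_j$, since its inner agents have one outgoing edge each. At least one more edge is needed to reach $w$. ∎

#### Convergence Analysis

Fix an execution and define a random walk backward in time. Its states are triples (agent, register, time). From $(i,\mu,t)$ it moves to $(j,\nu,t-1)$ with probability equal to the weight that register $\mu$ of $i$ gives to register $\nu$ of $j$ in iteration $t$. By induction on $t$, each register equals the expected input of the agent at which its walk ends at time 0.

**Lemma 3.** For every $T$ there is a $\theta$ with the following property. In execution $\theta$, any walk started in $B$ at a time $t\le T$ visits $L_{1,\theta_1}$ with probability at most $2MT/2^k$.

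*Proof.* An *entry state* consists of the last agent of a lane of stage $k$, a register, and a time in $\{0,\dots,T-1\}$. There are $2MT$ entry states. For a walk started at an entry state $z$, let $E_\theta(z)$ be the following event: the walk reaches a lane of stage 1, and up to that moment it visits exactly the lanes $L_{k,\theta_k},\dots,L_{1,\theta_1}$, in this order, and no other agents. Let $c_\theta(z)$ be the probability of $E_\theta(z)$ in execution $\theta$.

In execution $\theta$, the walk can move between parts of the network only as follows.

- From $B$ it can enter a path $Q_s$ or a lane of stage $k$, in either case at the last agent.
- From a path $Q_s$ or a blocked lane it can leave only to $B$.
- From an open lane of stage $s\ge2$ it can leave only to $B$ or to a lane of stage $s-1$.

Consider a walk from $B$ that reaches $L_{1,\theta_1}$, and take its last visit to $B$ before it first does so. Its next state is an entry state $z$, and the rest of the walk realizes $E_\theta(z)$. By the union bound and the Markov property, the probability in the lemma is at most $\sum_z c_\theta(z)$.

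The number $c_\theta(z)$ involves only weights of agents in open lanes of stages $s\ge 2$. By Lemma 2, it equals the probability of $E_\theta(z)$ in the reference execution. For fixed $z$, these $2^k$ events are disjoint. Therefore
$$\sum_\theta\sum_z c_\theta(z)\le 2MT,$$
and some $\theta$ satisfies $\sum_z c_\theta(z)\le 2MT/2^k$. ∎

*Proof of Theorem 1.* Take $a\in A$, $b\in B$, and $\theta$ from Lemma 3. No surviving edge enters the set formed by $A$ and the surviving agents $p_s,p'_s$. Hence $x_a[t]=1$ for all $t$.

By the list of moves above, a walk from $b$ that avoids $L_{1,\theta_1}$ stays in $B$, the paths $Q_s$ and the lanes. All inputs there are 0. Hence $x_b[t]\le 2MT/2^k$ for all $t\le T$. ∎

The obstruction carries over to constrained optimization. Let $P_{\mathcal X}$ be the projection on $\mathcal X=[0,1]$, let $h_j$ be the cost function of agent $j$, and consider the update
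$$x_i[t]=P_{\mathcal X}\Big[\sum_j {\bf P}_{ij}[t]\,x_j[t-1]-\sum_j\lambda_{ij}[t]\,h_j'(x_j[t-1])\Big]. \tag{2}$$
Both sums range over $i$ and the agents it hears from. The weights ${\bf P}[t]$ are as in Definition 1, and the stepsizes $\lambda_{ij}[t]\ge0$ are arbitrary. This includes Algorithms 5 and 6 of [1].

**Corollary 1.** On the network of Theorem 1, there are quadratic costs and initial estimates for which every method of the form (2) satisfies the conclusion of Theorem 1 with $M=1$.

*Proof.* Keep the inputs above and let $h_i(x)=(x-x_i[0])^2/2$. The agents of $A$ and the surviving $p_s,p'_s$ see only estimates 1 and gradients 0, so $x_a[t]=1$.

Let $i$ be a survivor in $B$, in a path $Q_s$, or in a lane other than $L_{1,\theta_1}$. Every gradient that $i$ uses is nonnegative, so $x_i[t]\le\sum_j{\bf P}_{ij}[t]x_j[t-1]$. Also $x_i[0]=0$, and all estimates are at most 1. By induction, $x_i[t]$ is at most the probability that its walk visits $L_{1,\theta_1}$. Now apply Lemma 3. ∎

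### 2.2 Upper Bounds

**Theorem 2.** Every $f$-rooted network has an $\ell$-local averaging algorithm with one register that reaches exact consensus within
$$12(n+1)^5\min\{2^n,(n+1)^m\}$$
iterations. If the network is $2f$-rooted, then $24n^6$ iterations suffice.

The algorithms are sequences of the following operation, whose weights are all 0 or 1.

---

**Algorithm 1 (cast from $w$)**, repeated by agent $i$ for $\ell$ iterations

1. *Transmit step:* Send the current estimate to the outgoing neighbors.
2. *Receive step:* Collect the estimates that arrive.
3. *Update step:* If $i\ne w$ and a surviving path of at most $\ell$ edges leads from $w$ to $i$, copy the estimate of the predecessor on a shortest such path. Otherwise, or if that message is missing, keep the current estimate.

---

If nobody crashes during a cast, all agents within distance $\ell$ of $w$ in the surviving graph end with the value of $w$. All other agents keep their values.

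A *word* is a sequence of casts. Suppose $F$ has already crashed and no further crash occurs. A word then defines a map $\sigma$ on $\mathcal V\setminus F$, where $i$ ends with the starting value of $\sigma(i)$. The word *joins $u$ and $v$ under $F$* if $\sigma(u)=\sigma(v)$.

A fork whose paths have $e$ and $e'$ edges defines a word of $\lceil e/\ell\rceil+\lceil e'/\ell\rceil$ casts. Cast from the vertices in positions $0,\ell,2\ell,\dots$ before the end of the first path, and then do the same on the second path. This takes at most $e+e'+2\ell\le4n$ iterations. If the fork avoids $F$, every cast hands out the starting value of the fork's origin. The word therefore joins the two endpoints under $F$.

**Lemma 4.** Consider a family of $K$ words, each lasting at most $4n$ iterations. Suppose that whenever $|F|\le f$ and $u,v\notin F$ are distinct, some word of the family joins $u$ and $v$ under $F$. Then a fixed sequence of casts reaches exact consensus within $12n^3K$ iterations.

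*Proof.* We use the standard pair-merging argument for synchronizing words. Concatenate $3nK$ words drawn independently and uniformly from the family. Fix $F,u,v$, and trace the origins of the final values of $u$ and $v$ from the last word to the first. While the two origins differ, each word merges them with probability at least $1/K$. Once merged, they stay merged.

Thus $u$ and $v$ are not joined with probability at most $\exp(-3n)$. There are at most $2^nn^2<\exp(3n)$ triples $(F,u,v)$, so some concatenation joins all of them. Run it $f+1\le n$ times. One run is free of crashes and produces agreement, which copying preserves. ∎

*Proof of Theorem 2.* We apply Lemma 4 to three families.

*First family.* For each triple $(F,u,v)$, take the word of one fork in $G-F$. Then $K\le n^2\min\{2^n,(n+1)^f\}$.

*Second family.* Take all words of at most $(n-f)/\ell+2$ casts. Each lasts at most $3n$ iterations, and $K\le(n+1)^{(n-f)/\ell+2}$.

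Given $F,u,v$, let $W\subseteq\mathcal V\setminus F$ be a smallest set that contains $u,v$ and induces a graph with a root. If $|W|\ge3$, removing from $W$ an agent other than $u,v$ leaves an induced graph with no root. Assumption 1 then gives $n-|W|+1>f$. So $|W|-1\le n-f$, and this also holds if $|W|=2$. A rooted spanning tree of $W$ contains a fork for $u,v$ with at most $|W|-1$ edges in total. The word of this fork belongs to the family.

These two families prove the first bound.

*Third family.* Let $G$ be $2f$-rooted. If an edge connects $u$ and $v$, that edge is a fork that survives whenever $u$ and $v$ do. Otherwise, take a reversed copy of $G$ with vertices $w^-$ and a forward copy with vertices $w^+$. Add all edges $w^-\to w^+$. Merge $u^-,u^+$ into $u$, and merge $v^-,v^+$ into $v$.

Each $u$–$v$ path of this graph gives a fork of $G$, and each fork gives a $u$–$v$ walk. Deleting at most $2f$ agents other than $u,v$ always leaves a fork, so no $2f$ inner vertices separate $u$ from $v$. By Menger's theorem, there are $2f+1$ internally disjoint $u$–$v$ paths. A crashed agent meets at most two of them, so one of the corresponding forks survives any $f$ crashes outside $\{u,v\}$. The words of these forks, over all pairs, give $K\le n^2(2f+1)\le 2n^3$. ∎

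## 3 Algorithms with Identifiers

In this section each agent knows $n$, $f$ and its own identifier, but not $G$. The idea is that a network that can still lose many agents has small radius. Early attempts to agree can therefore be short, and each failed attempt costs the adversary a crash. For $0\le r\le n-1$, put
$$R_r=3\left\lceil\frac{2n}{r+1}\right\rceil+1\ \le\ \frac{6n}{r+1}+4 .$$

---

**Algorithm 2** for agent $i$, with parameter $\kappa\in\{0,\dots,f\}$

**Part 1** (skipped if $\kappa=f$). Perform $\kappa$ phases. In each phase, start from the current estimate and forward the smallest and largest values seen for $R_\kappa$ iterations. Then adopt their midpoint.

**Part 2.** For $r=\kappa,\kappa-1,\dots,0$, perform *phase $r$*:

*Step 1:* Set $I_i=\{i\}$. For $R_r$ iterations, send $I_i$ and replace it by its union with all sets received.

*Step 2:* Set $J_i=I_i$. For $R_r$ iterations, send $J_i$ and replace it by its intersection with all sets received.

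*Step 3:* If $i\in J_i$, become a *candidate* and create the pair $(i,x_i)$. For $2R_r$ iterations, keep and forward the pair with the smallest identifier seen in this step. At the end, adopt the value of that pair, if there is one.

---

**Theorem 3.** Let $0\le\epsilon<1$ and $\kappa=\min\{f,\lceil\log_2(1/\epsilon)\rceil\}$, with $\kappa=f$ when $\epsilon=0$. On every $f$-rooted network, Algorithm 2 has $\epsilon$-time at most
$$24\,n\ln(\kappa+1)+50\,n .$$
For $\kappa=f$, it reaches exact consensus on one of the inputs.

### 3.1 Radius of the Surviving Graph

**Lemma 5.** Let $0\le r\le n-1$, and let $H$ be an $r$-rooted graph with at most $n$ vertices. Some vertex of $H$ has a path of at most $R_r$ edges to every vertex.

*Proof.* Put $\delta=(r+1)/(2n)\le 1/2$ and $D=\lceil1/\delta\rceil$. Choose a nonempty set $S$ that minimizes
$$\Phi(S)=|\partial S|+\delta|S|.$$
Comparison with the whole vertex set gives $|\partial S|<\Phi(S)\le(r+1)/2$.

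*Some vertex reaches all of $S$ within $2D$ edges.* For $v\in S$, let $S_j(v)$ be the set of vertices that reach $v$ within $j$ edges inside $S$. Then
$$\partial S_j(v)\subseteq\partial S\cup\big(S_{j+1}(v)\setminus S_j(v)\big).$$
Since $\Phi(S_j(v))\ge\Phi(S)$, we obtain
$$|S_{j+1}(v)\setminus S_j(v)|\ \ge\ \delta\,|S\setminus S_j(v)|.$$
Hence $|S\setminus S_D(v)|\le(1-\delta)^D|S|<|S|/2$ for every $v\in S$. By double counting, some $c\in S$ lies in $S_D(w)$ for more than half of the vertices $w\in S$. Every set $S_D(v)$ contains one of these $w$. Thus $c$ reaches every $v\in S$ within $2D$ edges.

*The set $S$ reaches every vertex $v$ within $D+1$ edges.* The sets $\partial\,\mathrm{In}_j(v)$, for $1\le j\le D$, are disjoint. So for some such $j$, the set $U=\mathrm{In}_j(v)$ satisfies $|\partial U|\le n/D\le(r+1)/2$. Also,
$$|U|\ \ge\ 1+|\partial\{v\}|\ >\ \Phi(\{v\})\ \ge\ \Phi(S)\ >\ |\partial S|,$$
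so $U\setminus\partial S$ is nonempty.

Suppose that $U\cup\partial U=\mathrm{In}_{j+1}(v)$ avoids $S$. Delete $\partial S\cup\partial U$, which has fewer than $r+1$ vertices. In the remaining graph, $S$ and $U\setminus\partial S$ are disjoint nonempty sets with no entering edge. That graph has no root, a contradiction.

Therefore $c$ reaches every vertex within $3D+1=R_r$ edges. ∎

### 3.2 Convergence Analysis of Algorithm 2

The *budget* at a given moment is $f$ minus the number of crashes so far. When the budget is at least $r$, the surviving graph is $r$-rooted.

**Lemma 6.** Suppose phase $r$ of Part 2 starts with budget at least $r$ and contains no crash. Then it ends in exact agreement.

*Proof.* Work in the surviving graph, put $R=R_r$, and take the vertex $c$ given by Lemma 5. After Step 2,
$$J_i=\bigcap_{w\in \mathrm{In}_R(i)}\mathrm{In}_R(w).$$
Since $c$ lies in every set $\mathrm{In}_R(w)$, it is a candidate.

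Let $i$ be any candidate. Taking $w=c$ in the intersection gives $i\in\mathrm{In}_R(c)$. Hence $i$ reaches every survivor within $2R$ edges. In Step 3, all survivors therefore obtain the pair of the smallest candidate. ∎

*Proof of Theorem 3.* No phase enlarges the range of the surviving estimates, and Part 2 only copies estimates. We distinguish two cases according to the budget at the start of Part 2.

*Case 1: the budget exceeds $\kappa$.* Then $\kappa<f$, so $2^{-\kappa}\le\epsilon$. Consider a phase of Part 1 that starts with surviving estimates in $[y,z]$. The agents that survive this phase induce a $\kappa$-rooted graph. By Lemma 5, one of them, say $c$, reaches all of them through survivors within the phase.

The interval between the two extremes recorded by any survivor therefore contains the starting estimate $x_c$ and lies in $[y,z]$. Its midpoint lies in $[(y+x_c)/2,(x_c+z)/2]$. So each phase at least halves the range, and Part 1 reaches precision $\epsilon$.

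*Case 2: the budget is at most $\kappa$.* This always holds when $\kappa=f$. Suppose that Lemma 6 applies to no phase. If phase $r$ starts with budget at most $r$, then either the budget is already below $r$ or a crash occurs during the phase. In both cases, the phase ends with budget at most $r-1$. By induction, phase 0 ends with a negative budget, which is impossible. Thus some phase produces exact agreement, and the later phases preserve it.

Finally, Part 1 takes at most $\kappa R_\kappa\le10n$ iterations. Part 2 takes
$$4\sum_{r=0}^{\kappa}R_r\ \le\ 24n\big(1+\ln(\kappa+1)\big)+16n$$
iterations. ∎

The following standard observation shows that Theorem 3 is optimal for exact consensus up to the logarithm.

**Proposition 1.** Let $f\le n-2$. Some $f$-rooted network forces every deterministic algorithm to take at least $n-f-1$ iterations, for every $\epsilon<1$. Some $f$-rooted network forces at least $n/2$ iterations for exact consensus.

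*Proof.* Take a directed path on $n-f$ agents, and add $f$ hubs that crash at the start. Give input 1 to the first agent of the path and input 0 to all other agents. The first agent cannot distinguish this from all inputs being 1, so its estimate stays 1. Before iteration $n-f-1$, the last agent cannot distinguish it from all inputs being 0, so its estimate stays 0.

Exact consensus on the complete graph needs $f+1$ iterations [13]. The second claim follows from $\max\{n-f-1,f+1\}\ge n/2$. ∎

## 4 Discussion

Better value-independent local weights cannot make the convergence bound of [1] polynomial. With $\ell=1$, polynomially many registers, and $f/n$ bounded away from 0 and 1, the optimal worst-case time to halve the disagreement is $2^{\Theta(n)}$. On the same networks, agents that exchange identifiers agree exactly in $O(n\log n)$ iterations.

Several questions remain open. For general $m$, the exponents in Theorems 1 and 2 differ by a factor of order $\log n$. Theorem 1 does not cover negative weights. We do not know whether a network that tolerates $(1+\eta)f$ crashes, for a fixed $0<\eta<1$, always admits polynomial-time 1-local averaging. Finally, we do not know whether the logarithm in Theorem 3 is necessary.
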